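\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{thmtools,thm-restate}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\fG}{\mathfrak{G}}
\newcommand{\gG}{\mathcal{G}}
\newcommand{\gH}{\mathcal{H}}
\newcommand{\gN}{\mathcal{N}}
\newcommand{\gD}{\mathcal{D}}
\newcommand{\sR}{\mathbb{R}}
\newcommand{\lms}{\{\mskip-5mu\{}
\newcommand{\rms}{\}\mskip-5mu\}}
\newcommand{\Agg}{\textnormal{\textsc{Agg}}}
\newcommand{\Upd}{\textnormal{\textsc{Upd}}}
\newcommand{\Hash}{\textnormal{\textsc{Hash}}}
\newcommand{\IHash}{\textnormal{\textsc{I-Hash}}}

\title{On the Geometric Weisfeiler-Leman Bound:\\ A Short Proof by Rotating the Input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
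\maketitle

\begin{abstract}
Joshi, Bodnar, Mathis, Cohen and Li\`o showed that the Geometric Weisfeiler-Leman test (GWL) bounds the distinguishing power of equivariant Graph Neural Networks (GNNs), and that networks with injective components attain the bound.
Their proof consists of two inductions, each of which follows scalar features, vector features and the symmetry group through every layer.
We give a shorter proof that aligns two nodes by rotating one of the input graphs, once.
What remains is a fact about message passing with no group in it, which follows from a single commutation identity.
As a result:
(1) The bound and its converse each take one chain of implications;
(2) The bound holds whenever the final node outputs are invariant, whatever the hidden layers do; and
(3) The same identity shows that $2n-1$ iterations of GWL suffice on $n$-node graphs, whereas stopping at the first repeated colour partition can be too early.
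\end{abstract}

\section{Introduction}

A molecule or a material can be described by a graph whose nodes have positions in space.
Its energy does not depend on how it is oriented, and geometric GNNs build this fact into their layers.
\emph{Invariant} models exchange only scalars \citep{schutt2018}, while \emph{equivariant} models also exchange vectors or tensors that turn with the input \citep{thomas2018,satorras2021}.

For graphs without geometry, the Weisfeiler-Leman test (WL) describes exactly which pairs message passing can tell apart \citep{xu2019,morris2019}.
\citet{joshi2023} introduced GWL to play this role for geometric graphs.
Their main result (Theorem~1 there) is that no equivariant GNN distinguishes more graphs than GWL.
Its converse (Proposition~2 there) gives conditions for equality.

The published proofs redo the classical inductions with the group inside them.
The first shows that nodes whose GWL states agree up to a rotation have GNN features that agree up to the same rotation, and derives a contradiction.
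The second builds two coupled injective maps at every layer, one for scalars and one for vectors, using orbit representatives and inverse hash functions.
This raises two questions:
(1) Does the comparison of the two procedures need the group at every layer? and
(2) Does the converse need an induction of its own?

\textbf{Contributions.}
The answer to both questions is no.
\begin{itemize}
    \item In Section~\ref{sec:main}, we obtain the bound and its converse from one group-free lemma, applied to one graph and a rotated copy of the other. The complete proof is in Appendix~\ref{app:main}. It uses no outside result, and it includes the relative positions that the published proofs suppress.
    \item In Section~\ref{sec:design}, we use the same identity to treat invariant GNNs and to determine when GWL may safely be stopped.
\end{itemize}
The lemma expresses a classical principle of distributed computing: a node may collect all its data first and compute afterwards \citep{linial1992,yamashita1996}.
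Our contribution is the reduction of the geometric statements to it.
Appendix~\ref{app:discussion} discusses earlier work.

\section{Background}
\label{sec:background}

The graphs, networks and test below are those of \citet{joshi2023}.

\textbf{Group Actions.}
Let $\fG$ be $O(d)$ or $SO(d)$.
It acts trivially on scalars and colours, and entry by entry on tuples and on multisets $\lms\cdot\rms$.
A map $\varphi$ is \emph{equivariant} if $\varphi(Qy)=Q\varphi(y)$ for all $Q\in\fG$, and \emph{invariant} if $\varphi(Qy)=\varphi(y)$.
It is \emph{orbit injective} if $\varphi(y)=\varphi(z)$ holds exactly when $y=Qz$ for some $Q\in\fG$.
We use `rotation' for any element of $\fG$.

\textbf{Geometric Graphs.}
A geometric graph $\gG$ is a finite graph in which each node $i$ has scalar features $s_i$, a vector feature $\vec v_i$ and a position $\vec x_i\in\sR^d$.
The vector feature may equally be a list of vectors or tensors, since we only use that $\fG$ acts on it.
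We write $\gN_i$ for the neighbours of $i$ and $\vec x_{ij}=\vec x_i-\vec x_j$.
Positions enter only through the $\vec x_{ij}$, so translations have no effect.
Applying $Q\in\fG$ to all vector features and positions gives the graph $Q\gG$.

\textbf{Equivariant GNNs.}
A network of depth $T$ starts from $h_i^{(0)}=(s_i,\vec v_i)$.
For $t=1,\dots,T$ it computes
\begin{align}
    m_i^{(t)} &= \Agg\big(\lms (h_i^{(t-1)},h_j^{(t-1)},\vec x_{ij}) \mid j\in\gN_i\rms\big), \label{eq:agg}\\
    h_i^{(t)} = (s_i^{(t)},\vec v_i^{(t)}) &= \big(\Upd_s(h_i^{(t-1)},m_i^{(t)}),\ \Upd_v(h_i^{(t-1)},m_i^{(t)})\big). \label{eq:upd}
\end{align}
Here $\Agg$ and $\Upd_v$ are equivariant, $\Upd_s$ is invariant, and all three may depend on $t$.
The output on $\gG$ is $f(\lms s_i^{(T)}\mid i\in\gG\rms)$ for a readout $f$.
The network \emph{distinguishes} two graphs if its outputs on them differ.

\textbf{Geometric Weisfeiler-Leman Test.}
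GWL keeps a colour $c_i^{(t)}$ and a geometric object $g_i^{(t)}$ at each node.
It starts from $c_i^{(0)}=\Hash(s_i)$ and $g_i^{(0)}=(c_i^{(0)},\vec v_i)$, and continues with
\begin{equation}
\label{eq:gwl}
    g_i^{(t)}=\Big((c_i^{(t-1)},g_i^{(t-1)}),\ \lms (c_j^{(t-1)},g_j^{(t-1)},\vec x_{ij})\mid j\in\gN_i\rms\Big),
    \qquad
    c_i^{(t)}=\IHash(g_i^{(t)}).
\end{equation}
The map $\Hash$ is injective, and $\IHash$, which may depend on $t$, is orbit injective.
GWL \emph{distinguishes} $\gG$ and $\gH$ \emph{at iteration $t$} if their multisets of colours $c^{(t)}$ differ.
It \emph{distinguishes} them if this happens for some $t$.
Termination is discussed in Section~\ref{sec:depth}.

\section{The Geometric Weisfeiler-Leman Bound}
\label{sec:main}

\textbf{Assumptions.}
Fix a set $\gD$ of geometric graphs that is closed under $\fG$, such as all rotations of a dataset.
A map is only required to be injective, or orbit injective, on the arguments that it receives on $\gD$.
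\citet{joshi2023} take the dataset to be countable, which allows countably many colours.
Our proofs use neither countability nor continuity.

\textbf{Intuition.}
Suppose that a node of $\gG$ and a node of $\gH$ have the same colour.
Their geometric objects then differ by a rotation $Q$.
After replacing $\gH$ by $Q\gH$, the two objects are \emph{equal}.
Any message passing procedure now has the same data at the two nodes, so it returns the same value.
If that value is invariant, replacing $\gH$ did not change it.

\textbf{Fields and Gathering.}
Take the disjoint union of all graphs in $\gD$.
For a node $i$ of $\gG$, let $Qi$ be the corresponding node of $Q\gG$.
A \emph{field} $h$ assigns a value $h_i$ to every node of the union.
It is \emph{equivariant} if $h_{Qi}=Qh_i$, and \emph{invariant} if $h_{Qi}=h_i$.
The input field $a_i=(s_i,\vec v_i)$ is equivariant.

We use two operations on fields.
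A map $\varphi$ can be applied at every node, giving $(\varphi h)_i=\varphi(h_i)$.
A field can also be \emph{gathered}:
\begin{equation}
    (\Gamma h)_i=\big(h_i,\ \lms (h_j,\vec x_{ij})\mid j\in\gN_i\rms\big).
\end{equation}

\textbf{Property 1: Computation can be postponed.}
Given a map $\varphi$, define $\varphi'\big(y,\lms(y_j,\vec x_j)\rms\big)=\big(\varphi(y),\lms(\varphi(y_j),\vec x_j)\rms\big)$.
Then
\begin{equation}
\label{eq:swap}
    \Gamma\varphi=\varphi'\,\Gamma,
\end{equation}
because both sides send $h$ to the field with values $\big(\varphi(h_i),\lms(\varphi(h_j),\vec x_{ij})\mid j\in\gN_i\rms\big)$.
If $\varphi$ is injective then so is $\varphi'$, since $(\varphi^{-1})'$ undoes it.

\textbf{Property 2: Rotating a value amounts to rotating the graph.}
We have $\gN_{Qi}=Q\gN_i$ and $\vec x_{Qi,Qj}=Q\vec x_{ij}$, so gathering preserves equivariance of fields.
Applying an equivariant map preserves it too.
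Hence all fields in \eqref{eq:agg}--\eqref{eq:gwl} are equivariant, as they were designed to be.
In particular, $s^{(t)}$ and $c^{(t)}$ are invariant.

\textbf{Message Passing Schemes.}
A \emph{scheme} of depth $T$ is a sequence of arbitrary maps $L_0,\dots,L_T$.
Its states are the fields
\begin{equation}
    h^{(0)}=L_0\,a,\qquad h^{(t)}=L_t\,\Gamma h^{(t-1)}.
\end{equation}
The scheme is \emph{injective} if every $L_t$ is.
An equivariant GNN is a scheme with $L_0$ the identity.
GWL is an injective scheme with states $(c^{(t)},g^{(t)})$: its initialisation is injective, and \eqref{eq:gwl} says that $L_t(y)=(\IHash(y),y)$ for $t\ge1$.

\subsection{The bound and its converse}
\label{sec:statements}

We can now state the two results of \citet{joshi2023}, the first under a weaker hypothesis.
We assume $T\geq1$, since a GNN without layers sees only the $s_i$, which carry the same information as the $c_i^{(0)}$.
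Both proofs are in Appendix~\ref{app:main}.

\begin{restatable}{theorem}{upperbound}
\label{thm:upper}
If an equivariant GNN of depth $T$ distinguishes two geometric graphs, then GWL distinguishes them at iteration $T$.
The same holds for any scheme of depth $T$ followed by a readout $f(\lms s_i^{(T)}\rms)$, provided that $s_i^{(T)}$ is a function of the final state $h_i^{(T)}$ and the field $s^{(T)}$ is invariant.
\end{restatable}

\begin{restatable}{proposition}{conversebound}
\label{prop:converse}
Consider an equivariant GNN of depth $T$ in which:
(1) $\Agg$ is injective in every layer;
(2) $\Upd_s$ is orbit injective in the last layer;
(3) $\Upd_v$ is injective in every layer; and
(4) the readout $f$ is injective.
This network distinguishes exactly the pairs that GWL distinguishes at iteration $T$.
\end{restatable}

In the second part of Theorem~\ref{thm:upper}, the hidden states need not carry an action of $\fG$.
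The original induction hypothesis, that hidden features agree up to a rotation, cannot even be stated for such a scheme.

\section{Understanding Depth and Invariance via Gathering}
\label{sec:design}

\textbf{Overview.}
We apply identity~\eqref{eq:swap} to two further questions:
(1) How long must GWL run? and
(2) What changes for invariant layers?
Section~\ref{sec:main} does not depend on these results.
Their proofs are in Appendix~\ref{app:design}.

\subsection{Role of depth: when to stop the test}
\label{sec:depth}

To prove their bound for a network of depth $T$, \citet{joshi2023} compare GWL colours at all iterations up to $T$.
We have followed this convention.
Their description of GWL also mentions stopping, as WL does, when the colour partition repeats.
That rule cannot be applied literally, because the geometric objects may still be growing in informative ways.

\begin{restatable}{proposition}{earlystop}
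\label{prop:early}
For $d\ge3$, there are two geometric graphs on four nodes such that GWL induces the same partition of their eight nodes at iterations $0$ and $1$, does not distinguish the graphs at either iteration, and yet an equivariant GNN of depth $2$ distinguishes them.
\end{restatable}

A valid rule comes from the standard stabilisation argument for partitions \citep{norris1995}, applied after rotating one graph.

\begin{restatable}{proposition}{safestop}
\label{prop:safe}
If GWL distinguishes two geometric graphs with $n$ nodes each, then it does so at iteration $2n-1$.
\end{restatable}

\textbf{Practical Implications.}
Graphs of different sizes are distinguished at iteration $0$.
For two $n$-node graphs, agreement at iteration $2n-1$ certifies that no equivariant GNN of any depth separates them.
A repeated colour partition gives no such certificate.

\subsection{Role of equivariance: the invariant test}
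\label{sec:invariant}

An \emph{invariant GNN} leaves the vector features fixed and computes $s^{(t)}=F_t\,\Gamma(s^{(t-1)},\vec v)$ with invariant maps $F_t$, starting from $s^{(0)}=s$.
The invariant test IGWL has colours $b^{(0)}=\Hash\, s$ and $b^{(t)}=\IHash\,\Gamma(b^{(t-1)},\vec v)$.
We recover the following comparisons, which are also due to \citet{joshi2023}.

\begin{restatable}{proposition}{invariantcase}
\label{prop:invariant}
(1) IGWL distinguishes at iteration $T$ every pair distinguished by an invariant GNN of depth $T$.
The converse holds if each $F_t$ is orbit injective and the readout is injective.
(2) GWL distinguishes every pair that IGWL does and, for $d\ge3$, some pairs that IGWL does not.
\end{restatable}

\section{Conclusion}

The correspondence between GWL and equivariant GNNs rests on two independent facts.
Message passing can postpone all computation until its data have been gathered, and an invariant output is unchanged when the graph is rotated.
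Keeping these facts apart removes the group from the layer-by-layer comparison and lets one lemma serve both directions.

\textbf{Future Work.}
Identity~\eqref{eq:swap} uses little about the form of $\Gamma$.
It would be useful to work out the corresponding tests for equivariant networks that pass messages between edges, tuples or simplices.

\appendix

\section{Discussion}
\label{app:discussion}

\textbf{Related Work.}
GWL, the bound and its converse are due to \citet{joshi2023}, whose proofs build on \citet{xu2019} and \citet{morris2019}.
The later account in \citet[Appendix A.2]{joshi2025} follows the same plan, and we know of no simpler published proof.
\citet{wang2026} prove analogous bounds for simplicial complexes in a fixed coordinate frame, where rotated inputs are not identified.
\citet{sverdlov2025} and \citet{dym2026} address a different question, namely when concrete architectures separate generic graphs or all point clouds.

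The group-free part of our argument is classical in substance.
The value $(\Gamma^Ta)_i$ is the depth-$T$ \emph{view} of a node in an anonymous network \citep{angluin1980,yamashita1996}, and collecting data before computing is standard for local algorithms \citep{linial1992}.
\citet{sato2019} and \citet{loukas2020} connected such algorithms with GNNs.
Views are also the computation trees of \citet{garg2020}.
\citet{joshi2023} themselves describe geometric computation trees, as an intuition for GWL and to show the limits of invariant models.
Writing views as iterates of one operation, with $\varphi\mapsto\varphi'$ acting on maps, is familiar from coalgebra \citep{worrell2005}.
What we add is that, once $\gG$ is compared with $Q\gH$, exact equality of views gives both directions of the geometric theorem.

\textbf{Limitations.}
\emph{Is an invariant graph-level output enough for Theorem~\ref{thm:upper}?}
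No, invariance is needed at the nodes.
Take $d\geq2$ and two graphs without node features, each made of two disjoint unit edges, parallel in one graph and perpendicular in the other.
Any two of their geometric objects at a given iteration differ by a rotation, so GWL never distinguishes the graphs.
However, the squared Frobenius norm of $\sum_i\sum_{j\in\gN_i}\vec x_{ij}\vec x_{ij}^{\top}$ is $16$ for the first and $8$ for the second.
Such readouts also lie outside the original theorem.

\emph{Does Proposition~\ref{prop:converse} supply a practical architecture?}
No. Like the original, it is conditional on injective equivariant components.
Symmetric inputs can force equivariant features of low tensor order to vanish \citep{cen2024}, so this is a real restriction.

\section{Proofs of the Bound and its Converse (Section~\ref{sec:statements})}
\label{app:main}

\begin{lemma}
\label{lem:gather}
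For every scheme of depth $T$ there is a map $E_T$ with $h^{(T)}=E_T\,\Gamma^Ta$.
If the scheme is injective, then so is $E_T$.
\end{lemma}

\begin{proof}
Put $E_0=L_0$ and $E_t=L_tE_{t-1}'$.
By induction and \eqref{eq:swap},
\[
    h^{(t)}=L_t\,\Gamma E_{t-1}\,\Gamma^{t-1}a=L_tE_{t-1}'\,\Gamma^{t}a=E_t\,\Gamma^ta .
\]
Both $\varphi\mapsto\varphi'$ and composition preserve injectivity.
\end{proof}

GWL is an injective scheme, and $g_i^{(T)}$ determines $c_i^{(T)}$.
Applying the lemma to GWL and to any scheme with states $h^{(t)}$ therefore gives, for all nodes $i$ and $k$,
\begin{equation}
\label{eq:exact}
    g_i^{(T)}=g_k^{(T)}
    \iff (\Gamma^Ta)_i=(\Gamma^Ta)_k
    \implies h_i^{(T)}=h_k^{(T)}.
\end{equation}
The last implication is reversible if the scheme is injective.
In the next two proofs we drop the superscript $(T)$.

\upperbound*

\begin{proof}
Suppose that $c_i=c_k$.
By orbit injectivity of $\IHash$ and Property~2, there is $Q\in\fG$ with $g_i=Qg_k=g_{Qk}$.
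Then \eqref{eq:exact} and the invariance of $s$ give
\[
    g_i=g_{Qk}\implies h_i=h_{Qk}\implies s_i=s_{Qk}=s_k .
\]
So $s_i$ is a function of $c_i$.
Graphs with equal multisets of colours thus have equal multisets of node outputs, and equal readouts.
An equivariant GNN is a special case, since its field $s$ is invariant by Property~2.
\end{proof}

\conversebound*

\begin{proof}
The network is an injective scheme.
Indeed, (3) recovers $(h_i^{(t-1)},m_i^{(t)})$ from $h_i^{(t)}$, and (1) then recovers $(\Gamma h^{(t-1)})_i$.

Let $z_i=(h_i^{(T-1)},m_i^{(T)})$ be the argument of the last update, and suppose that $s_i=s_k$.
By condition~(2) and Property~2, there is $Q\in\fG$ with $z_i=Qz_k=z_{Qk}$.
Then \eqref{eq:exact}, read backwards, and the invariance of $c$ give
\[
    z_i=z_{Qk}\implies h_i=h_{Qk}\implies g_i=g_{Qk}\implies c_i=c_{Qk}=c_k .
\]
So $c_i$ is a function of $s_i$.
Graphs with different multisets of colours thus have different multisets of node outputs, and different readouts by condition~(4).
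The other inclusion is Theorem~\ref{thm:upper}.
\end{proof}

\section{Depth and Invariance Proofs (Section~\ref{sec:design})}
\label{app:design}

\subsection{Role of depth (Section~\ref{sec:depth})}

\earlystop*

\begin{proof}
Let $\gG_+$ and $\gG_-$ be paths on the nodes $1,2,3,4$, with $s_i=i$, $\vec v_i=0$ and
\[
    \vec x_1=e_2,\qquad \vec x_2=0,\qquad \vec x_3=e_1,\qquad \vec x_4=e_1\pm e_2 .
\]
Let $R\in SO(d)$ negate $e_2$ and $e_3$ and fix the other standard basis vectors.
At nodes $1$ and $2$, the vectors $\vec x_{ij}$ are the same in both graphs.
At nodes $3$ and $4$, they correspond under $R$.
Hence at iterations $0$ and $1$ the two copies of each node share a colour, while nodes with different $s_i$ do not.

Now let $\vec v_i^{(1)}=\sum_{j\in\gN_i}\vec x_{ij}$ and $s_i^{(2)}=\sum_{j\in\gN_i}\langle\vec v_i^{(1)},\vec v_j^{(1)}\rangle$.
The four vectors $\vec v_i^{(1)}$ are $e_2$, $-e_1-e_2$, $e_1\mp e_2$ and $\pm e_2$.
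The readout $\sum_i s_i^{(2)}$ equals $-4$ on $\gG_+$ and $-8$ on $\gG_-$.
\end{proof}

\safestop*

\begin{proof}
Put $T=2n-1$.
It suffices to show that nodes $i\in\gG$ and $k\in\gH$ with the same colour at iteration $T$ have the same colour at every iteration.
As before, choose $Q$ with $g_i^{(T)}=g_{Qk}^{(T)}$.

Let $P_t$ be the partition of the nodes of $\gG$ and $Q\gH$ by the value of $\Gamma^ta$.
Gathering keeps a node's own value, so $P_{t+1}$ refines $P_t$.
If $P_{t+1}=P_t$, then $\Gamma^{t+1}a=\varphi\,\Gamma^ta$ on these two graphs for some map $\varphi$.
By \eqref{eq:swap}, $\Gamma^{t+2}a=\varphi'\,\Gamma^{t+1}a$ there, so $P_{t+2}=P_{t+1}$.
There are at most $2n$ nodes, so the partitions are constant from $P_T$ onwards.

By \eqref{eq:exact}, $i$ and $Qk$ lie in one class of $P_T$, and hence of every $P_t$.
Using \eqref{eq:exact} at depth $t$ gives $c_i^{(t)}=c_{Qk}^{(t)}=c_k^{(t)}$ for all $t$.
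\end{proof}

\subsection{Role of equivariance (Section~\ref{sec:invariant})}

\invariantcase*

\begin{proof}
(1) We show that $s^{(t)}=\varphi_t\, b^{(t)}$ for some map $\varphi_t$, which is injective if $F_1,\dots,F_t$ are orbit injective.
Both claims then follow by taking multisets.
Start with $\varphi_0=\Hash^{-1}$.
Given $\varphi_{t-1}$, put $\psi(b,\vec v)=(\varphi_{t-1}(b),\vec v)$.
By \eqref{eq:swap},
\[
    s^{(t)}=F_t\,\psi'\,\Gamma(b^{(t-1)},\vec v).
\]
The map $\psi'$ is equivariant, so $F_t\psi'$ is invariant and can be written as $\varphi_t\,\IHash$.
If $\varphi_{t-1}$ is injective, then so is $\psi'$.
If in addition $F_t$ is orbit injective, then so is $F_t\psi'$, which makes $\varphi_t$ injective.

(2) The two tests have the same initial colours.
For $T\geq1$, IGWL is a scheme with states $(b^{(t)},\vec v)$ and invariant node outputs $b^{(T)}$.
Theorem~\ref{thm:upper}, with the identity as readout, gives the inclusion.

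For strictness, take $\gG_\pm$ from the proof of Proposition~\ref{prop:early}.
GWL distinguishes them by Theorem~\ref{thm:upper}.
The two copies of each node start with equal IGWL colours.
If this holds at iteration $t-1$, then their values of $\Gamma(b^{(t-1)},\vec v)$ are equal or correspond under $R$, so it holds at iteration $t$.
Thus IGWL never distinguishes the two graphs.
\end{proof}

\end{document}
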